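\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\curl}{\bm{curl}}
\newcommand{\grad}{\bm{grad}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Com}{\operatorname{Com}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Communication Cost of Preconditioning B-Spline Finite Elements with High-Contrast Coefficients: $\bm{H}(\curl)$ versus $\bm{H}(div)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the forms $(\alpha\D\bm u,\D\bm v)+(\tau\bm u,\bm v)$, with $\D=\curl$ or $div$, discretized by splines of fixed degree on a uniform mesh of the unit cube with $h=1/n$. The coefficients $\alpha$ and $h^2\tau$ are arbitrary elementwise constants in $[1,\chi]$, and two processors each know them on one half of the cube. We count the bits that must be exchanged, in the worst case, to set up and apply once a preconditioner that brings the spectrum into $[1/\kappa,1]$. The algorithm, the local work and the number of rounds are unrestricted.

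Put $m=\min\{n,(\chi/\kappa)^{1/4}\}$. For $\curl$, we prove that $O(n^2m\log^2(n\chi))$ bits suffice, and that $n^2m^{1-\varepsilon}$ bits are necessary once $m$ exceeds a power of $\log(n\chi)$ depending on $\varepsilon$ and the degree. Thus no $\bm H(\curl)$ preconditioner combines robustness in the contrast with communication proportional to the interface. At contrast $n^4$, a solver must exchange almost as many bits as there are unknowns in the volume. For $div$, and for scalar diffusion, $O(n^2\log^2(n\chi))$ bits suffice to solve the problem.
\end{abstract}

\section{Introduction}

Isogeometric Analysis (IgA) \cite{HCB} discretizes partial differential equations with spline spaces. In electromagnetism and fluid dynamics these spaces are arranged in a discrete de Rham complex \cite{BRSV,RS}, whose lowest-order members are the edge and face elements on cubes.

The Auxiliary Space Preconditioning (ASP) method of Hiptmair and Xu \cite{HX} reduces the resulting $\bm H(\curl)$ and $\bm H(div)$ systems to scalar elliptic problems, and is the basis of large parallel solvers \cite{KV}. El Akri, Jbilou and Ratnani \cite{EJR} carried it over to splines on the cube. They treat $\curl$ and $div$ together, for constant coefficients, and close by asking for an extension to variable coefficients.

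For finite elements, the method has been analyzed when the coefficients jump between polyhedral subdomains \cite{Hu}. The low-energy modes of high-contrast problems have been related to the topology of the inclusions \cite{CJW}. Spectral coarse spaces \cite{GenEO} give condition numbers independent of the coefficients, at the price of a coarse problem whose size depends on them. These works leave open whether some method can be robust for \emph{all} coefficients while exchanging, as multigrid does, an amount of data proportional to the interfaces between processors.

We answer this question for the model problem: find $\bm u$ in the spline space for $\D\in\{\grad,\curl,div\}$, with homogeneous essential boundary conditions, such that
\begin{equation}\label{eq:model}
(\alpha\D\bm u,\D\bm v)_{L^2}+(\tau\bm u,\bm v)_{L^2}=(\bm f,\bm v)_{L^2}\qquad\text{for all }\bm v .
\end{equation}
The unit cube is divided into $n^3$ equal elements, and $\alpha$ and $h^2\tau$ are elementwise constants in $[1,\chi]$. Two processors hold one half of the cube each. Let $\Com_\D(n,\chi,\kappa)$ be the number of bits they need in order to set up and apply a preconditioner that brings the spectrum into $[1/\kappa,1]$ (Definition \ref{def:com}). Solving corresponds to $\kappa=1$. With $m=\min\{n,(\chi/\kappa)^{1/4}\}$, we prove
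\[
n^2m^{1-\varepsilon}\le \Com_{\curl}(n,\chi,\kappa)\le Cn^2m\log^2(n\chi),
\qquad
\Com_{div}(n,\chi,1)\le Cn^2\log^2(n\chi).
\]
The lower bound requires $m$ to exceed a power of $\log(n\chi)$.

The two operators therefore behave in opposite ways. The unpreconditioned matrices have condition number $O(\chi)$. For $\curl$ on fine meshes, communication of interface size improves this worst-case bound by at most a power of a logarithm, whatever auxiliary spaces, coarse spaces or smoothers are used. For $div$, it removes the contrast altogether.

The closest earlier results are of two kinds. The first are reductions of general linear systems to structured ones: trusses \cite{KZ}, Laplacians of simplicial complexes \cite{DKPZ}, and Maxwell's equations \cite{Aug}. They show that one problem is as hard as another, so the resulting lower bounds are conditional. The second concern general linear algebra and optimization, either in the communication model of Yao \cite{Yao,TL,VWW,GLP} or with access to matrix-vector products only \cite{BHSW}. We know of no published unconditional lower bound of the present kind for preconditioners of an elliptic problem.

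Our proof starts from the cost of detecting a weak correlation between two strings of signs \cite{CR,HLPS}. We turn the correlation into a change of the number of positive eigenvalues of a matrix, then into a small singular value, and finally into a low-energy field in a network of magnetic cores and conducting wires. Realizing linear constraints by ideal transformers is classical \cite{Bel}, and linking numbers serve as matrix entries in \cite{CPS}. The main work lies in making these steps efficient enough to reach the exponent $1/4$.

Section \ref{sec:prelim} describes the spaces and the model of computation, and states the results that we quote. Section \ref{sec:main} contains the construction and the main theorems. Section \ref{sec:concl} lists open questions.

\begin{remark}
The constants depend on the spline degree. The lower bound is a worst-case statement, and in its proof both coefficients vary on the scale of the mesh. It concerns communication, set-up included, and does not bound sequential arithmetic. The paper contains no numerical experiments.
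\end{remark}

\section{Preliminaries}\label{sec:prelim}

Throughout, the degree $p\ge1$ is fixed, $n$ is even, $\chi\ge2$, and
\[
\Lambda=\log_2(n\chi),\qquad q=p+1 .
\]
The constants in $\lesssim$, $\approx$ and $O(\cdot)$ depend only on $p$ and on the small exponent $\delta$ introduced below. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma(L)=\min_{|x|=1}|Lx|$. Distances in space are measured in the maximum norm.

\subsection{Isogeometric Spaces}

We dilate the cube to $\Omega=(0,n)^3$, so that the elements are unit cubes. Up to a scalar factor, the form in \eqref{eq:model} becomes
\[
a(\bm u,\bm v)=\int_\Omega\alpha\,\D\bm u\cdot\D\bm v+\beta\,\bm u\cdot\bm v,\qquad \beta=h^2\tau .
\]
The pair $(\alpha,\beta)$ is \emph{admissible} if both functions are elementwise constant with values in $[1,\chi]$.

We use the spline complex of \cite{BRSV}, with open knot vectors and simple interior knots. As in \cite{RS,EJR}, the bases are tensor products of $B$-splines of degree $p$ and Curry--Schoenberg splines of degree $p-1$. We identify a spline $\bm u$ with its coefficient vector $u$, and write $A$ for the matrix of $a$. Three standard facts are needed.

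\begin{itemize}
\item[(S1)] On an element $Q$, the norm $\|\bm u\|_{L^2(Q)}$ is equivalent to the Euclidean norm of the coefficients of the basis functions active on $Q$. This follows from local linear independence, since only finitely many local knot configurations occur.
\item[(S2)] The basis functions of the four spaces are indexed by the vertices, edges, faces and cubes of a part of the lattice $\mathbb Z^3$. The operators $\grad$, $\curl$ and $div$ act on coefficients as the coboundary operator $d$, that is, by the incidence matrices of the lattice.
\item[(S3)] A basis function is supported within distance $q$ of every point of its lattice cell.
\end{itemize}
In one variable, and away from the boundary, the vertex $i$ corresponds to the $B$-spline supported on $[i,i+p+1]$. The edge $[i,i+1]$ corresponds to the Curry--Schoenberg spline supported on $[i+1,i+p+1]$. From (S1) and (S2),
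\begin{equation}\label{eq:spec}
|u|^2\lesssim a(u,u)\lesssim\chi|u|^2 .
\end{equation}

\subsection{Distributed Preconditioners}

Let $\Omega_1$ and $\Omega_2$ be the parts of $\Omega$ with $x_1<n/2$ and $x_1>n/2$. Processor $i$ knows $\alpha$ and $\beta$ on $\Omega_i$. Each basis function is assigned, once and for all, to a processor on whose half it is active. That processor receives the corresponding entry of a vector $f$ and must return the corresponding entry of a vector $u$.

A \emph{protocol} is any procedure in which the processors exchange bits and perform unlimited local computations. They may use a shared random string. The \emph{cost} is the largest total number of bits exchanged.

\begin{definition}\label{def:com}
A protocol has \emph{quality} $\kappa\ge1$ if the following holds for every admissible pair, with probability at least $2/3$ over the random string. There is a symmetric matrix $B$ such that
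\[
\kappa^{-1}A^{-1}\preceq B\preceq A^{-1},\qquad |u-Bf|\le(n\chi)^{-2}\quad\text{for all }|f|\le1 .
\]
The least cost of a protocol of quality $\kappa$ is denoted by $\Com_\D(n,\chi,\kappa)$.
\end{definition}

The matrix $B$ may depend in any way on the coefficients and on the random string. A protocol of quality $1$ is any solver, linear or not, that reaches the stated tolerance. A lower bound also applies to many processors whose subdomains do not cross the midplane, since those on each side can be merged.

\subsection{Three Known Results}

Two random arrays of signs $X,Y$ are \emph{$\rho$-correlated} if the pairs $(X_s,Y_s)$ are independent, each sign is unbiased, and $\mathbb E X_sY_s=\rho$. For symmetric matrices this refers to the entries on and above the diagonal. Relative entropy $\mathrm{KL}$ and mutual information $I$ are measured in bits.

\begin{theorem}[Hadar, Liu, Polyanskiy and Shayevitz]\label{th:HLPS}
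Let one processor hold $X$ and the other $Y$. Let $\Pi$ be the transcript of a protocol in which each may use private randomness. If $P^\rho$ is the law of $\Pi$ for $\rho$-correlated inputs, then
\[
\mathrm{KL}(P^\rho\,\|\,P^0)\le\rho^2\, I(\Pi;X,Y),
\]
where the information is computed for $\rho$-correlated inputs.
\end{theorem}
This is \cite[inequality (10)]{HLPS}, combined with data processing. Next, put $\Phi(t)=\frac1{2\pi}\int_t^\infty\sqrt{(4-s^2)_+}\,ds$.

\begin{theorem}[Erd\H os, Yau and Yin]\label{th:EYY}
For $0<\delta\le1/10$ there is $c>0$ such that the following holds for large $k$. Let $H$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent and centered, have variance $1/k$, and are bounded by $2/\sqrt k$. With probability at least $1-\exp(-k^c)$, we have $\|H\|\le3$ and
\[
\big|\#\{\text{eigenvalues of $H$ larger than }t\}-k\Phi(t)\big|\le k^\delta\qquad\text{for all }t\in\mathbb R .
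\]
\end{theorem}
This is \cite[Theorem 2.2]{EYY}, with the parameter $L$ of that theorem given by $(\log k)^L=k^\delta$.

\begin{theorem}[Batson, Spielman and Srivastava \cite{BSS}]\label{th:BSS}
For every weighted graph Laplacian $G$ on $s$ vertices, there is a weighted graph Laplacian $G'$ with at most $4s$ edges such that $G\preceq G'\preceq9G$.
\end{theorem}

\section{The Communication Cost of Preconditioning}\label{sec:main}

Subsection \ref{sub:alg} constructs a matrix whose least singular value is expensive to estimate. Subsection \ref{sub:geo} encodes it in the coefficients of the $\curl$ problem. The bounds are derived in Subsection \ref{sub:bounds}.

\subsection{From Correlations to Singular Values}\label{sub:alg}

The first lemma says that searching for one correlated pair among $M$ costs $M$ times as much as testing one pair. It combines the direct sum argument of \cite{BJKS} with the shift of correlations by common randomness used in \cite{HLPS}.

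\begin{lemma}\label{lem:or}
Let $0<\rho\le1/2$, and let the processors hold sign arrays $X_1,\dots,X_M$ and $Y_1,\dots,Y_M$. Under $\mathbb P_0$, all signs are independent and unbiased. Under $\mathbb P_i$, the same holds except that $X_i,Y_i$ are $\rho$-correlated. Suppose that a protocol of cost $s$ announces an alarm, and that
\[
\mathbb P_i(\text{alarm})\ge\mathbb P_0(\text{alarm})+1/4\qquad(1\le i\le M).
\]
Then $s\ge M/(32\rho^2)$.
\end{lemma}

\begin{proof}
We first show that, in the setting of Theorem \ref{th:HLPS},
\begin{equation}\label{eq:rev}
\mathrm{KL}(P^0\,\|\,P^\rho)\le4\rho^2I_0(\Pi;X,Y),
\end{equation}
where $I_0$ refers to independent inputs. Let $X',Y'$ be $\rho'$-correlated. At each position, with probability $\rho$, replace both signs by one common random sign. Call the result $X,Y$, and let $W$ record the replacements. The new correlation is $\rho+(1-\rho)\rho'$. It equals $0$ for $\rho'=-\rho/(1-\rho)$, and $\rho$ for $\rho'=0$.

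For each value of $W$, apply Theorem \ref{th:HLPS} to $X',Y'$ with $\rho'=-\rho/(1-\rho)$. Convexity of relative entropy gives
\[
\mathrm{KL}(P^0\,\|\,P^\rho)\le4\rho^2I(\Pi;X',Y'\mid W)\le4\rho^2I(\Pi;X',Y',W).
\]
The last information equals $I_0(\Pi;X,Y)$, because $\Pi$ depends on $(X',Y',W)$ only through $(X,Y)$. This proves \eqref{eq:rev}.

Now let $\omega$ be the shared random string. The pairs are independent under $\mathbb P_0$, so $\sum_iI_0(\Pi;X_i,Y_i\mid\omega)\le s$. Choose $i$ whose term is at most $s/M$. Under both $\mathbb P_0$ and $\mathbb P_i$, the other arrays act as private randomness. By \eqref{eq:rev}, averaged over $\omega$, the relative entropy between the two laws of $(\omega,\Pi)$ is at most $4\rho^2s/M$. By Pinsker's inequality it is at least $1/8$.
\end{proof}

Fix $0<\delta\le1/10$ and a large integer $k$, and put
\[
\rho=k^{2\delta-1},\qquad r=\big\lceil k\Phi(1/\sqrt2)+2k^\delta\big\rceil .
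\]
Let $X,Y$ be symmetric $k\times k$ sign matrices. Let $\Gamma$ be an independent $r\times k$ standard Gaussian matrix, known to both processors. Let $t_1,\dots,t_J$ be the list $1,\frac12,\dots,2^{-\lceil\log_2k\rceil}$, repeated $3\lceil\log_2\chi\rceil$ times.

For unknowns $x_0,\dots,x_J$, $y_1,\dots,y_J$ and $v_1,\dots,v_J$ in $\mathbb R^k$, consider the expressions
\begin{align}
&x_j+x_{j-1}-\sqrt{t_j}\,y_j,\qquad k^{-1/2}Xy_j-v_j,\qquad \Gamma x_0/\|\Gamma\|,\qquad x_J,\label{eq:rows1}\\
&v_j+(k^{-1/2}Y-I)y_j+\sqrt{t_j}\,(x_j-x_{j-1}),\label{eq:rows2}
\end{align}
with $1\le j\le J$. There are $K=(3J+1)k$ scalar unknowns. Pad each of \eqref{eq:rows1} and \eqref{eq:rows2} with zero rows to $K$ rows, and divide by $8$. This gives a $2K\times K$ matrix $L$ with entries of modulus at most $1/4$. Its first $K$ rows do not involve $Y$, and its last $K$ rows do not involve $X$.

These equations are Crank--Nicolson steps for the matrix
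\[
Z=k^{-1/2}(X+Y)-I,
\]
with geometric shifts as in Newman's rational approximation \cite{New}. A decaying solution satisfying the $r$ initial conditions exists when $Z$ has more than $r$ positive eigenvalues. The scaling of $y_j$ by $\sqrt{t_j}$ is what gives the exponent $-1$ in (ii) below.

\begin{proposition}\label{prop:alg}
There is $c=c(\delta)>0$ such that, for large $k$, each of the following holds with probability at least $1-\exp(-k^c)$.
\begin{itemize}
\item[(i)] If $X,Y$ are $\rho$-correlated, then $\sigma(L)\le1/\chi$.
\item[(ii)] If $X,Y$ are $0$-correlated, then $\|L\|\le1$ and $\sigma(L)\gtrsim J^{-3/2}k^{-1-2\delta}$.
\end{itemize}
\end{proposition}

\begin{proof}
We assume the conclusions of Theorem \ref{th:EYY} for the normalized versions of $X$, $Y$ and $X+Y$. Then $\|Z\|\le7$. The norms of the blocks of $8L$ sum to at most $8$ along each block row and each block column, so $\|L\|\le1$.

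(i) The entries of $X+Y$ have variance $2+2\rho$. Hence $Z$ has at least
\[
k\Phi\Big(\frac{1+1/k}{\sqrt{2+2\rho}}\Big)-k^\delta
\]
eigenvalues in $[1/k,7]$. Since $\Phi'(1/\sqrt2)<0$ and $k\rho=k^{2\delta}$, this number exceeds $r$ for large $k$. The span of the corresponding eigenvectors thus contains a unit vector $x_0$ with $\Gamma x_0=0$. Within that span, set
\[
x_j=(t_j-Z)(t_j+Z)^{-1}x_{j-1},\qquad y_j=2\sqrt{t_j}\,(t_j+Z)^{-1}x_{j-1},
\]
and put $v_j=k^{-1/2}Xy_j$. All expressions in \eqref{eq:rows1}--\eqref{eq:rows2} vanish except $x_J$.

For $\lambda\in[1/k,7]$, every factor $|t_j-\lambda|/(t_j+\lambda)$ is at most $1$. Each repetition of the list contains a shift with $1\le\lambda/t_j\le7$, whose factor is at most $3/4$. Since $(3/4)^3<1/2$, we get $|x_J|\le1/\chi$.

(ii) Now $Z$ has at most $r-k^\delta$ positive eigenvalues, and $O(kt+k^\delta)$ eigenvalues in $[-t,t]$. Let $|Z|=(Z^2)^{1/2}$ and $\Delta=(|Z|+1/k)^{-1/2}$. Summation over dyadic intervals gives the first of the bounds
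\begin{equation}\label{eq:Delta}
\tr\Delta^2\lesssim k^{1+\delta},\qquad\|\Delta\|^2\le k,\qquad\|\Delta^{-1}\|\le3 .
\end{equation}
Put $R_j=(t_j+|Z|)^{-1}$ and $W_j=(t_j-|Z|)R_j$. These matrices commute with $\Delta$. As $1/(2k)\le t_j\le1$,
\[
\|W_j\|\le1,\qquad\|R_j\|\le2k,\qquad\|\sqrt{t_j}\,R_j\Delta^{-1}\|\le\sqrt2 .
\]
Superscripts $+$ and $-$ will denote components in the positive and nonpositive spectral subspaces of $Z$.

Let $z=(x,y,v)$ satisfy $|8Lz|\le1$. Eliminating $v_j$, we have
\[
x_j+x_{j-1}-\sqrt{t_j}\,y_j=O(1),\qquad Zy_j+\sqrt{t_j}(x_j-x_{j-1})=O(1),
\]
where $O(1)$ stands for a vector of bounded norm. Eliminating $x_j$, or $x_{j-1}$, gives
\[
(t_j+Z)y_j=2\sqrt{t_j}\,x_{j-1}+O(1),\qquad(t_j-Z)y_j=2\sqrt{t_j}\,x_j+O(1).
\]
We use the first identity on the positive subspace and the second on its complement. This yields
\begin{gather*}
y_j=R_j\big(2\sqrt{t_j}\,(x_{j-1}^++x_j^-)+O(1)\big),\\
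x_j^+=W_jx_{j-1}^++\Delta\,O(1),\qquad x_{j-1}^-=W_jx_j^-+\Delta\,O(1).
\end{gather*}
Since $|x_J|\le1$, the backward recursion gives $|\Delta^{-1}x_j^-|\lesssim J$, and hence $|\Delta x_j^-|\lesssim kJ$. The forward recursion gives $|\Delta x_j^+|\lesssim|\Delta x_0^+|+kJ$. Also $|v_j|\le3|y_j|+1$. Consequently,
\begin{equation}\label{eq:allblocks}
|x_j|,\ |y_j|,\ |v_j|\ \lesssim\ |\Delta x_0^+|+kJ .
\end{equation}

It remains to bound $\Delta x_0^+$. Condition on $X$ and $Y$. In an eigenbasis of $Z$ we have $\Gamma=(\Gamma_+,\Gamma_-)$, with independent standard Gaussian blocks. With $\Gamma_+^\dagger$ the pseudoinverse,
\[
x_0^+=\Gamma_+^\dagger(\Gamma x_0)-\Gamma_+^\dagger\Gamma_-x_0^- .
\]
The norm of a row of $\Gamma_+^\dagger$ is the reciprocal of the distance from one column of $\Gamma_+$ to the span of the others. The squared distance is chi-square with at least $k^\delta$ degrees of freedom. Given $\Gamma_+$, each entry of $\Gamma_+^\dagger\Gamma_-$ is a centered Gaussian whose standard deviation is such a row norm.

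Therefore, outside an event of probability $O(k^2e^{-k^\delta/3})$, all rows of $\Gamma_+^\dagger$ have norm at most $1$, all entries of $\Gamma_+^\dagger\Gamma_-$ have modulus at most $k^\delta$, and $\|\Gamma\|\le3\sqrt k$. The matrix $\Delta$ is diagonal in this basis, so Frobenius norms give
\[
\|\Delta\Gamma_+^\dagger\|\le(\tr\Delta^2)^{1/2},\qquad\|\Delta\Gamma_+^\dagger\Gamma_-\Delta\|\le k^\delta\tr\Delta^2 .
\]
With $|\Gamma x_0|\le3\sqrt k$, $|\Delta^{-1}x_0^-|\lesssim J$ and \eqref{eq:Delta}, we obtain $|\Delta x_0^+|\lesssim Jk^{1+2\delta}$. By \eqref{eq:allblocks}, $|z|\lesssim J^{3/2}k^{1+2\delta}$.
\end{proof}

\subsection{From Matrices to Coefficients}\label{sub:geo}

Call the points of $\{0,\dots,2K+1\}\times\{1,\dots,K\}$ \emph{sites}, and the pairs of nearest neighbors \emph{links}. The site $(i,j)$ is a \emph{left} site if $i\le K$, and a \emph{right} site otherwise.

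A \emph{planar system of order $\nu$} is a matrix with entries in $\{0,\pm1\}$ and the following structure. Its unknowns are attached to links and its equations to sites, at most $\nu$ to each. An equation involves only unknowns on the links at its site. This attachment is the \emph{layout} of the system.

\begin{lemma}\label{lem:planar}
Let $L$ be a $2K\times K$ matrix with entries of modulus less than $1$, and let $\ell\ge1$. There is a planar system $\LL$ of order $2\ell+2$ such that
\[
\sigma(\LL)\le\sigma(L)+2^{-\ell},\qquad\text{and}\qquad
\sigma(L)\lesssim K\big(\ell\,\sigma(\LL)+2^{-\ell}\big)\quad\text{if }\|L\|\le1 .
\]
The layout depends only on $K$ and $\ell$. The equations at left sites depend only on the first $K$ rows of $L$, and those at right sites only on the last $K$ rows.
\end{lemma}

\begin{proof}
\emph{Step 1: real coefficients.} We arrange the product $Lx$ as a systolic array \cite{KL}. Put an unknown $x_{ij}$ on the link from $(i,j)$ to $(i+1,j)$, for $0\le i\le2K$. Put an unknown $s_{ij}$ on the link from $(i,j)$ to $(i,j+1)$, for $1\le i\le 2K$ and $1\le j<K$, and set $s_{i0}=s_{iK}=0$. To each site with $1\le i\le2K$ attach
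\[
e_{ij}=x_{ij}-x_{i-1,j},\qquad e'_{ij}=s_{ij}-s_{i,j-1}-L_{ij}x_{ij} .
\]
Call this system $\LL_0$. If we take $x_{ij}=x_j$ and let $s_{ij}$ be the partial sums of $(Lx)_i$, the residual has norm $|Lx|$. So $\sigma(\LL_0)\le\sigma(L)$.

Conversely, let $\|L\|\le1$ and $|e|^2+|e'|^2\le1$. Write $x_i=(x_{ij})_j$ and $e_i=(e_{ij})_j$. Then $x_i=x_0+\sum_{t\le i}e_t$ and $\sum_t|e_t|\le\sqrt{2K}$. Let $P_j$ be the projection onto the first $j$ coordinates. Summing the second equations gives
\[
s_{ij}=(LP_jx_0)_i+\sum_{t\le i}(LP_je_t)_i+\sum_{j'\le j}e'_{ij'} .
\]
For fixed $j$, regard the last two terms as vectors indexed by $i$. Their norms are at most $\sum_t|LP_je_t|\le\sqrt{2K}$ and $\sqrt K$, respectively. Taking $j=K$ gives $|Lx_0|\le3\sqrt K$.

Moreover, each of the $O(K)$ vectors $x_i$ and $(s_{ij})_i$ has norm at most $|x_0|+3\sqrt K$. If $\sigma(L)>0$, the whole vector of unknowns thus has norm $O(K/\sigma(L))$. This proves $\sigma(L)\lesssim K\sigma(\LL_0)$.

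\emph{Step 2: coefficients in $\{0,\pm1\}$.} Truncate each $L_{ij}$ to $\pm\sum_{t=1}^\ell c_t2^{-t}$, with $c_t\in\{0,1\}$. These entries lie in distinct rows and columns of $\LL_0$, so the truncated system $\LL_1$ satisfies $\|\LL_0-\LL_1\|\le2^{-\ell}$.

For $i\ge1$, add unknowns $z_t,z_t'$, $1\le t\le\ell$, on the link of $z_0=x_{ij}$. At the site $(i,j)$, add the equations $z_t-z_t'$ and $z_t+z_t'-z_{t-1}$, and replace the truncated product by $\pm\sum_tc_tz_t$. This defines $\LL$, and $\|\LL\|\lesssim\ell$.

Let $E$ extend a vector $\xi$ of old unknowns by $z_t=z_t'=2^{-t}z_0$. Then $|\xi|\le|E\xi|\le2|\xi|$ and $|\LL E\xi|=|\LL_1\xi|$. Hence $\sigma(\LL)\le\sigma(\LL_1)$.

Next, let $\eta$ be a unit vector with $|\LL\eta|=\sigma(\LL)$, and let $\xi$ consist of its old unknowns. Up to residuals, $z_t=z_{t-1}/2$. This recursion is a contraction, so $|\eta-E\xi|\lesssim\sigma(\LL)$, and therefore $|\LL_1\xi|\lesssim\ell\sigma(\LL)$. If $\sigma(\LL)$ is below a small constant, then $|\xi|\ge1/4$ and $\sigma(\LL_1)\lesssim\ell\sigma(\LL)$. Otherwise the same bound holds because $\|\LL_1\|\lesssim1$. Combining the two steps proves the lemma.
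\end{proof}

We now represent each unknown by the flux in a magnetic core, and each equation by a conducting wire. For a lattice polygon $\gamma$, let $\NN_s(\gamma)$ be its closed neighborhood of radius $s$. We write $\langle u,\gamma\rangle$ for the signed sum of the coefficients of $u$ along $\gamma$, and similarly for other chains. By (S2), $\langle u,\partial S\rangle=\langle du,S\rangle$. Put $b=5q$.

\begin{proposition}\label{prop:geo}
Let $\D=\curl$, and let $\LL$ be a planar system of order $\nu$. Let $\mathcal O\subset\Omega$ be a box made of elements, bisected by the plane $x_1=n/2$, of size $24\nu b(2K+2)\times24\nu bK\times4b$. There are coefficients $\alpha,\beta\in\{1,\chi\}$ on $\mathcal O$ and a matrix $F$ with the following properties, for any admissible extension of the coefficients to $\Omega$.
\begin{itemize}
\item[(i)] Given the layout, the coefficients on $\Omega_1$ depend only on the equations at left sites, and those on $\Omega_2$ only on the equations at right sites.
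\item[(ii)] The matrix $F$ depends only on the layout and the box, and $FF^T=8b\,I$. Each row involves only basis functions supported in $\overline{\mathcal O}$ and assigned to one processor.
\item[(iii)] For every $u$, we have $|\LL Fu|^2\lesssim\nu^3\chi^{-1}a_{\mathcal O}(u,u)$, where $a_{\mathcal O}$ is the contribution of $\mathcal O$ to $a$.
\item[(iv)] For every $\xi$ there is $u$ with $Fu=\xi$ and $a(u,u)\lesssim\chi|\LL\xi|^2+\nu^5|\xi|^2$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: cores and wires.} In this step lengths are in units of $b$, and heights are measured from the horizontal midplane of $\mathcal O$. Tile that midplane with squares of side $24\nu$, one for each site, with the left sites in $\Omega_1$.

Consider a link whose tiles are centered, after a translation, at $(0,0)$ and $(24\nu,0)$. Give its $t$-th unknown the rectangle
\[
[8\nu,16\nu]\times[6t-4,6t-1]
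\]
at height $0$. For links in the other direction, exchange the two coordinates. In this way each unknown $j$ gets a rectangle $\Sigma_j$, and distinct rectangles are at distance at least $3$. The \emph{core} of $j$ is $\gamma_j=\partial\Sigma_j$.

If $e$ is the $t$-th equation of a site, let $R_e$ be the horizontal square at height $1$, centered over the tile, with half-width $9\nu+t$. Orient its boundary. This boundary passes once across each rectangle on the links of the site, entering over one long side and leaving over the other.

At such a crossing, consider the vertical $2\times2$ square centered on the long side and orthogonal to it. We call its boundary a \emph{meridian} of the core. Its top edge lies on $\partial R_e$, and a \emph{detour} replaces this edge by the other three. Make a detour at the entry side of $\Sigma_j$ if $\LL_{ej}=1$, and at the exit side if $\LL_{ej}=-1$. The resulting polygon is the \emph{wire} $w_e$.

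Wires are simple closed polygons of length $O(\nu)$ on the lattice of spacing $b$. They are at distance at least $1$ from each other and from all cores. Their horizontal distance from the boundaries of their tiles is at least $2$.

\emph{Step 2: coefficients and fluxes.} Returning to mesh units, set
\[
\alpha=\begin{cases}1&\text{on }\bigcup_j\NN_q(\gamma_j),\\ \chi&\text{elsewhere,}\end{cases}
\qquad
\beta=\begin{cases}\chi&\text{on }\bigcup_e\NN_q(w_e),\\ 1&\text{elsewhere.}\end{cases}
\]
The cores depend only on the layout, which gives (i).

Orient every meridian of $\gamma_j$ so that it passes upwards through $\Sigma_j$. As chains,
\begin{equation}\label{eq:wire}
w_e=\partial R_e+\sum_j\LL_{ej}\,m_{ej},
\end{equation}
where $m_{ej}$ is the meridian used for the detour. For each $j$, fix a meridian $m_j$ at one of the possible crossing positions, and define $(Fu)_j=\langle u,m_j\rangle$. The $m_j$ are disjoint, have $8b$ edges each, and are at distance at least $2b$ from the plane $x_1=n/2$. With (S3), this gives (ii).

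\emph{Step 3: proof of (iii).} The surface $\partial\NN_b(\gamma_j)$ is a torus with $O(\nu)$ faces, at distance at least $b$ from all cores. These tori are disjoint. The meridians of $\gamma_j$ are coherently oriented cross-sections of its torus. Hence $m_{ej}-m_j=\partial S_{ej}$ for an oriented annulus $S_{ej}$ in the torus, possibly empty. By \eqref{eq:wire},
\[
(\LL Fu)_e=\langle u,w_e\rangle-\langle du,S_e\rangle,\qquad S_e=R_e+\sum_j\LL_{ej}S_{ej} .
\]
The chain $S_e$ has $O(\nu^2)$ faces, with multiplicities at most $2$, all at distance at least $b$ from the cores. By (S3), their basis functions are supported where $\alpha=\chi$. The basis functions of the edges of $w_e$ are supported where $\beta=\chi$.

By (S1) and the Cauchy--Schwarz inequality, $(\LL Fu)_e^2$ is at most $O(\nu^2/\chi)$ times the energy of $u$ in the part of $\mathcal O$ belonging to the tile of $e$ and its four neighbors. Summing over $e$ gives (iii).

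\emph{Step 4: proof of (iv).} Let $u_j$ have coefficient $1$ on the upward unit edges that start at lattice points of $\Sigma_j$, and $0$ on all other edges. Then $du_j$ is nonzero only on faces that touch $\gamma_j$. Put $v=\sum_j\xi_ju_j$. We have $Fv=\xi$ and $\langle v,w_e\rangle=(\LL\xi)_e$. By (S3), $\curl\,\bm v$ is supported where $\alpha=1$.

We correct $v$ by a gradient near the wires. Since $2q<b/2$, the sets $\NN_{2q}(w_e)$ are disjoint solid tori that avoid the cores, and each retracts onto its wire. Thus $dv=0$ on each of them. Let $\zeta_e$ equal $1$ on the edges that cross one transverse cut of $\NN_{2q}(w_e)$, oriented along $w_e$, and $0$ elsewhere. On this solid torus, $v-(\LL\xi)_e\zeta_e$ is closed and has zero period. It therefore equals $d\varphi_e$ for a function $\varphi_e$ on the vertices, which we take to vanish at one vertex.

Let $|\xi|_e$ be the norm of the unknowns on the links at the site of $e$. On the solid torus, the coefficients of $v$ are bounded by $|\xi|_e$. Also $|(\LL\xi)_e|\le2\sqrt\nu\,|\xi|_e$. Summation along paths of length $O(\nu)$ gives $\max|\varphi_e|\lesssim\nu^{3/2}|\xi|_e$.

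Extend each $\varphi_e$ by zero and put $u=v-\sum_ed\varphi_e$. Then $Fu=\xi$ and $du=dv$. Each solid torus has $O(\nu)$ vertices and each site has at most $\nu$ wires, so $|u|^2\lesssim\nu^5|\xi|^2$. By (S3), on $\NN_q(w_e)$ the spline $u$ coincides with $(\LL\xi)_e\zeta_e$, and $|\zeta_e|\lesssim1$. The terms of $a(u,u)$ with weight $\chi$ thus contribute $O(\chi|\LL\xi|^2)$, and those with weight $1$ contribute $O(|u|^2)$.
\end{proof}

\subsection{Communication Bounds}\label{sub:bounds}

\subsubsection{The case $\D=\curl$}

\begin{theorem}\label{th:curl}
Let $1\le\kappa\le\chi$ and $m=\min\{n,(\chi/\kappa)^{1/4}\}$.
\begin{itemize}
\item[(a)] For every $0<\varepsilon\le1$ there is $C_0=C_0(p,\varepsilon)$ such that, if $m\ge\Lambda^{C_0}$, then
\[
\Com_{\curl}(n,\chi,\kappa)\ge n^2m^{1-\varepsilon}.
\]
This remains true if the protocol only has to work for coefficients with values in $\{1,\chi\}$.
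\item[(b)] There is a deterministic protocol of quality $\kappa$ and cost $O(n^2m\Lambda^2)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
\emph{Step 1: the coefficients.} Put
\[
\delta=\varepsilon/10,\qquad k=\lfloor m^{1/(1+2\delta)}\rfloor,\qquad\ell=\lceil\log_2\chi\rceil,\qquad\nu=2\ell+2 .
\]
Then $J\lesssim\Lambda^2$, $K\lesssim k\Lambda^2$ and $\nu\lesssim\Lambda$. Since $\Lambda\ge2$, a large $C_0$ makes both $k^\delta/\Lambda^6$ and $k^c/\Lambda$ larger than any prescribed constant. Here $c$ is the exponent in Proposition \ref{prop:alg}. We use this below to absorb constants and logarithms.

As $k^{1+2\delta}\le n$, we can place $M$ disjoint boxes as in Proposition \ref{prop:geo}, with $n^2k^{-1-\delta}\le M\le n^2$. Give the processors symmetric sign matrices $X_i,Y_i$, $1\le i\le M$, distributed as in Lemma \ref{lem:or}, and a shared matrix $\Gamma$.

For each $i$, form the matrix $L_i$ of Subsection \ref{sub:alg}, its planar system $\LL_i$, and the corresponding coefficients in the $i$-th box. Outside the boxes put $\alpha=\beta=1$. Each processor obtains the coefficients on its half without communication. From now on $F$ denotes the matrices $F$ of all boxes, stacked. We still have $FF^T=8b\,I$.

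\emph{Step 2: a gap.} Let $B$ be as in Definition \ref{def:com}, and put
\[
G=FBF^T,\qquad\mu=k^{4+7\delta}/\chi .
\]
Recall that $\|FA^{-1}F^T\|=\max_u|Fu|^2/a(u,u)$.

Under $\mathbb P_0$, with probability at least $0.99$, Proposition \ref{prop:alg}(ii) holds for all $i$. Since $2^{-\ell}\le k^{-4}$, Lemma \ref{lem:planar} then gives $\sigma(\LL_i)\ge k^{-2-3\delta}$. Summing Proposition \ref{prop:geo}(iii) over the boxes yields $|Fu|^2\le\mu\,a(u,u)$. Hence
\begin{equation}\label{eq:null}
\|G\|\le\mu .
\end{equation}

Under $\mathbb P_i$, with probability at least $0.99$, we have $\sigma(\LL_i)\le2/\chi$. Proposition \ref{prop:geo}(iv) then provides $u$ with $|Fu|\ge1$ and $a(u,u)\lesssim\nu^5$. Since $k^{4+8\delta}\le\chi/\kappa$,
\begin{equation}\label{eq:alt}
\|G\|\ge\kappa^{-1}\|FA^{-1}F^T\|\ge8k^{-\delta}/\kappa\ge8\mu .
\end{equation}

\emph{Step 3: the power method.} Take a protocol of quality $\kappa$ and cost $s$. We run it repeatedly with the same random string. With probability at least $2/3$, all runs then apply one matrix $B$ as above.

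The processors draw a shared uniformly distributed unit vector $g_0$, indexed by the rows of $F$. Given $g_t$ with $|g_t|\le2$, they run the protocol on $f=F^Tg_t/(2\|F\|)$ and obtain $u$. They put $g_{t+1}=\|F\|\,Fu/(2\mu)$. By Proposition \ref{prop:geo}(ii), the products with $F$ and $F^T$ are local. Moreover,
\[
\Big|g_{t+1}-\frac{Gg_t}{4\mu}\Big|\le\frac{4b}{\mu(n\chi)^2}\le\eta:=\frac{4b}{n^2\chi}.
\]
After each run, each processor sends one bit to say whether its part of $g_{t+1}$ has norm larger than $1$. If either does, they stop and announce an alarm.

If \eqref{eq:null} holds, then $|g_t|\le1$ for all $t$, and there is no alarm. If \eqref{eq:alt} holds, let $c_t$ be the modulus of the component of $g_t$ along a leading eigenvector of $G$. Then $c_{t+1}-\eta\ge2(c_t-\eta)$. The matrix $F$ has at most $n^3$ rows, so $c_0\ge n^{-3/2}/100\ge2\eta$ with probability at least $0.99$. In that case the alarm occurs within $t_*=O(\Lambda)$ runs, and we stop after $t_*$ runs in any case.

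Altogether, $\mathbb P_0(\text{alarm})\le1/3+0.01$ and $\mathbb P_i(\text{alarm})\ge2/3-0.02$. Lemma \ref{lem:or} gives
\[
t_*(s+2)\ge\frac{M}{32\rho^2}\ge\frac{n^2k^{1-5\delta}}{32}.
\]
Therefore $s\ge n^2k^{1-6\delta}\ge n^2m^{1-\varepsilon}$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $w=\lceil(\chi/\kappa)^{1/4}\rceil$. If $w\ge n/4$, processor 2 sends all its data with $O(\Lambda)$ bits per number. Processor 1 solves the system and returns the other's part of the solution. The cost is $O(n^3\Lambda)=O(n^2m\Lambda)$.

Otherwise $w\approx m$, and we use the alternating Schwarz method \cite{TW} with Chebyshev acceleration. Let $V_1$ and $V_2$ be spanned by the basis functions active on $\{x_1<n/2+w\}$ and on $\{x_1>n/2-w\}$. Let $P_i$ be the $a$-orthogonal projection onto $V_i$.

Let $\theta(x_1)$ rise linearly from $0$ to $1$ across the overlap and be constant on either side. Given $u$, define $u_2\in V_2$ by multiplying each coefficient by the value of $\theta$ at the center of the corresponding support. Then $u-u_2\in V_1$. On one element these multipliers differ by $O(1/w)$. Hence (S1), (S2) and \eqref{eq:spec} give
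\[
a(u_2,u_2)\lesssim a(u,u)+\chi w^{-2}|u|^2\lesssim\chi w^{-2}a(u,u).
\]
If $P_1u=0$, then $a(u,u)=a(P_2u,u_2)$, and so $a(P_2u,P_2u)\gtrsim w^2\chi^{-1}a(u,u)$. The error operator $E=(I-P_1)(I-P_2)(I-P_1)$ of a symmetric sweep therefore has spectrum in $[0,1-\gamma]$, for a known $\gamma\approx w^2/\chi$ with $\gamma\le1/2$.

Let $T_j$ be the Chebyshev polynomials, and put $\vartheta_j=T_j(1/(1-\gamma))\ge1+j^2\gamma$. The iterates
\[
u^{(j)}=\big(I-\vartheta_j^{-1}T_j(E/(1-\gamma))\big)A^{-1}f
\]
satisfy the usual three-term recurrence, with one sweep per step. If $\kappa\ge4$, return $u^{(j)}/2$ for $j=\lceil2/\sqrt{\kappa\gamma}\,\rceil=O(w)$. This applies a symmetric matrix $B$ for which $BA$ has spectrum in $[(1-\vartheta_j^{-1})/2,\,1]\subset[1/\kappa,1]$. If $\kappa<4$, return $u^{(j)}$ after $O(\gamma^{-1/2}\Lambda)=O(w\Lambda)$ steps, which meets the tolerance with $B=A^{-1}$.

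We count the messages. At the start, the processors exchange $\alpha$, $\beta$ and $f$ within distance $w+q$ of the midplane. These are $O(n^2w)$ numbers. Processor 1 stores the entries of the iterates that belong to $V_1$, and processor 2 stores the rest. A subdomain solve overwrites all entries in $V_i$ and reads only the $O(n^2)$ outside entries coupled to them. Thus a sweep transmits $O(n^2)$ numbers. At the end, processor 1 returns $O(n^2w)$ entries of the result.

Finally, $O(\Lambda)$ bits per number suffice. Indeed, by \eqref{eq:spec} all local problems have condition number $O(\chi)$. The recurrence propagates errors by Chebyshev polynomials of the second kind, which amplify them by at most $j+1$ in the energy norm. The total cost is $O(n^2w\Lambda^2)$.
\end{proof}

\begin{corollary}\label{cor:surface}
Let $\D=\curl$, $t\ge0$ and $0<\varepsilon\le1$. There is $C=C(p,t,\varepsilon)$ such that the following holds whenever $\min\{n,\chi^{1/4}\}\ge\Lambda^C$.
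\begin{itemize}
\item[(i)] A protocol of cost at most $n^2\Lambda^t$ can have quality $\kappa$ only if $\kappa\ge\chi\Lambda^{-4C}$.
\item[(ii)] Suppose that the set-up of an iterative solver, and each of its steps, cost at most $n^2\Lambda^t$ bits. In the worst case, it needs at least $\min\{n,\chi^{1/4}\}^{1-\varepsilon}$ steps to reach the tolerance of Definition \ref{def:com}.
\end{itemize}
\end{corollary}

\begin{proof}
If (i) failed, then $m\ge\Lambda^C$. For large $C$, Theorem \ref{th:curl}(a) would force a cost of at least $n^2m^{1/2}>n^2\Lambda^t$. For (ii), apply the theorem with $\kappa=1$ and $\varepsilon/2$, and take $C$ so large that $m^{\varepsilon/2}\ge2\Lambda^t$.
\end{proof}

For example, at $\chi=n^4$ such a solver needs $N^{1/3-o(1)}$ steps, where $N\approx n^3$ is the number of unknowns.

\begin{remark}\label{rem:tau}
The obstruction persists if $\tau$ itself, rather than $h^2\tau$, ranges over $[1,\chi]$. Replacing $\beta$ by $\beta/n^2$ gives a matrix $A'$ with $n^{-2}A\preceq A'\preceq A$. A protocol of quality $\kappa$ for $A'$, with its output divided by $n^2$, has quality $\kappa n^2$ for $A$. Hence it costs at least $n^{3-\varepsilon}$ bits when $\chi\ge\kappa n^6$ and $n\ge\Lambda^{C_0}$.
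\end{remark}

\subsubsection{The cases $\D=div$ and $\D=\grad$}

For these operators, the Schur complement of a half-cube has a short approximate description. Call a positive definite matrix a \emph{grounded Laplacian} if it arises from a weighted graph Laplacian by deleting the row and column of one vertex. This class is closed under Schur complements.

\begin{theorem}\label{th:div}
For $\D\in\{div,\grad\}$, there is a deterministic protocol of quality $1$ and cost $O(n^2\Lambda^2)$.
\end{theorem}

\begin{proof}
We first note that a grounded Laplacian of size $O(n^2)$, with eigenvalues $1/\chi\lesssim\lambda\lesssim\chi$, can be described up to a constant spectral factor by $O(n^2\Lambda)$ bits. Apply Theorem \ref{th:BSS} to its graph, which has $s=O(n^2)$ vertices. Discard the edges of weight below $\lambda_{\min}/(16s)$, which changes the matrix by at most $\lambda_{\min}/2$. Then round the other weights to powers of two.

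Let $\mathcal I$ index the $O(n^2)$ basis functions active on both halves. Let $A_i$ be the matrix of the contribution of $\Omega_i$ to $a$, on the basis functions active there. Eliminating the other unknowns gives
\begin{equation}\label{eq:schur}
(S_1+S_2)u_{\mathcal I}=g_1+g_2,
\end{equation}
where processor $i$ knows $g_i$ and the Schur complement $S_i$ of $A_i$. By (S1) and (S2), $A_2$ is spectrally equivalent to
\[
W+D^TW'D .
\]
Here $W$ and $W'$ are diagonal with entries between $1$ and $O(\chi)$, and $D$ is the incidence matrix of $\D$, restricted to $\Omega_2$. Spectral equivalence passes to Schur complements.

For $\grad$, each row of $D$ has at most one entry $1$ and at most one entry $-1$, the others being zero. So $W+D^TW'D$ and its Schur complement are grounded Laplacians.

For $div$, the same is true of each column of $D$. Marking the eliminated unknowns by the index $0$, the Schur complement is
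\[
W_{\mathcal I}+D_{\mathcal I}^TH^{-1}D_{\mathcal I},\qquad H=(W')^{-1}+D_0W_0^{-1}D_0^T .
\]
The matrix $H$ is a grounded Laplacian with eigenvalues $1/\chi\lesssim\lambda\lesssim1$. Only $O(n^2)$ rows of $D_{\mathcal I}$ are nonzero. The corresponding principal submatrix of $H^{-1}$ is the inverse of a Schur complement of $H$, which is a grounded Laplacian of size $O(n^2)$.

In both cases, $O(n^2\Lambda)$ bits give processor 1 a matrix $\widetilde S_2$ spectrally equivalent to $S_2$. We solve \eqref{eq:schur} by damped Richardson iteration, preconditioned with $S_1+\widetilde S_2$. In each step, processor 1 sends $u_{\mathcal I}$ and processor 2 returns $g_2-S_2u_{\mathcal I}$. The contraction factor depends only on $p$. By \eqref{eq:spec}, $O(\Lambda)$ steps with $O(\Lambda)$ bits per number reach the tolerance, including the local recovery of the eliminated unknowns.
\end{proof}

\section{Conclusions}\label{sec:concl}

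For splines of fixed degree on the cube, with $\alpha$ and $h^2\tau$ in $[1,\chi]$, we have determined the worst-case communication cost of $\bm H(\curl)$ preconditioning. It is $n^2\min\{n,(\chi/\kappa)^{1/4}\}$, up to logarithms and an arbitrarily small power, as soon as the second factor exceeds a power of $\log(n\chi)$. An accelerated Schwarz method with an overlap of $(\chi/\kappa)^{1/4}$ elements attains it. For $\bm H(div)$, communication of interface size suffices, up to logarithms. Any variable-coefficient extension of \cite{EJR,HX} that is robust for $\curl$ must therefore restrict the coefficients or communicate much more.

Several questions remain. One is the dependence on the spline degree. Another is the exact exponent of the contrast when $\tau$ is much smaller than $h^{-2}$, where Remark \ref{rem:tau} gives only a lower bound. It would also be useful to bound the cost for a given medium in terms of how its conducting and magnetic parts are linked.

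\end{document}
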